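\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\Heavy}{\mathsf{Heavy}}
\newcommand{\Select}{\mathsf{Select}}
\newcommand{\Search}{\mathsf{Search}}

\title{Minimax Regret of Guided Diffusion for\\Black-Box Optimization with Inexact Samplers}
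\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guided-diffusion black-box optimization proposes designs by approximately sampling a tilted version of a pretrained generator. The regret theorem of Adachi, Yang, Wang and Liu gives such methods the rate of nonparametric regression. It assumes a finite domain and a vanishing sampler error, and its constant diverges as the smallest prior atom shrinks.
We determine the minimax simple regret jointly in the evaluation budget, the noise level and the sampler error, for Besov scores on arbitrary domains. Our upper and lower bounds agree up to constants, except for a polylogarithmic gap at one critical exponent. The regression rate is the worst case of our formula, and we attain it with a constant that does not depend on the prior. Under reverse doubling of the near-optimal prior mass, the optimal rate is polynomially faster. Any fixed total-variation error below one leaves this rate unchanged. An error of $1-\kappa$ multiplies the effective number of candidates by $\kappa^2$, and no algorithm can avoid that loss.
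\end{abstract}

\section{Introduction}

\textbf{Optimization with a generative prior.}
A pretrained diffusion model $p_0$ gives access to valid molecules or crystals in a space that cannot be enumerated. Guided-diffusion black-box optimization (GDBO~\cite{dibo,genbo}) learns a score from expensive evaluations and steers the model toward a tilt of $p_0$ that favors high scores. The steering is approximate, so a regret guarantee has to account for sampler error as well as statistical error.

\textbf{The existing guarantee.}
Adachi et al.~\cite{source} gave such a guarantee for scores in a Besov space $B^{s_a}_{p,q}$ over $d$ features. Put $s=s_a-d/p$. Their main result, Corollary~3.4, states that for every $\bar s<s$ the expected simple regret satisfies
\begin{equation}\label{eq:old}
r_T=O\bigl(T^{-\bar s/(2\bar s+d)}(\log T)^{c}\bigr)+\text{faster terms}.
\end{equation}
The domain is finite, the score is trained only on labeled draws from $p_0$, and the squared sampler error must decay polynomially faster than $1/t$. The hidden constant contains $p_{\min}^{-1/2}$, where $p_{\min}$ is the smallest atom of the feature distribution.

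\textbf{Three open questions.}
Adachi et al.\ attribute the practical speed of GDBO to \emph{mass lift}, the extra probability that guidance puts on near-optimal designs. The leading term of \eqref{eq:old} does not reflect this effect, and their faster local rates take adaptive learning bounds as hypotheses. They note that the rate is not tight and that training on guided labels remains to be analyzed. What is the best possible rate? Can it be reached without a finite domain or the factor $p_{\min}^{-1/2}$? How accurate must the sampler be?

\textbf{Our contributions.}
We answer the three questions with one formula, Eq.~\eqref{eq:rate}, and prove it in both directions (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Take unit noise and let $\vartheta=s/(2s+d)$. With no quantitative assumption on the prior, we obtain $r_T\le CT^{-\vartheta}$. This removes the logarithms, the loss in $s$, the finite domain and $p_{\min}$ from \eqref{eq:old}. If the prior satisfies the reverse-doubling condition of~\cite{source} with exponent $\alpha$, the optimal exponent rises to
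\[
\vartheta+\frac{1-2\vartheta}{\max\{\alpha,2\}} .
\]
This exponent is attained with $O(T\log^2T)$ draws from a sampler whose total-variation error is any constant below one, even if the error is adversarial. We also find the exact dependence on the error as it tends to one. The upper bound uses a new algorithm. Some change of algorithm is necessary, because learning from prior-refresh labels alone is polynomially slower (Proposition~\ref{prop:guidance}).

\section{Setup and background}

Let $(\X,p_0)$ be any probability space and $f:\X\to\R$ a bounded objective. An evaluation at $x$ returns a fresh noisy label. After at most $T$ evaluations the algorithm recommends $\widehat x_T$ and incurs
\[
r_T:=\E[f^\star-f(\widehat x_T)],\qquad f^\star:=\sup f .
\]
In~\cite{source}, $T$ counts batches, which for a fixed batch size changes only constants. As in that paper, we work with an ideal score $a:\X\to[0,1]$, such as $f$ itself or noisy expected improvement (EI). Write
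\[
a^\star:=\sup a,\qquad \Delta:=a^\star-a,\qquad \U_\eta:=\{\Delta\le\eta\},\qquad M(\eta):=p_0(\U_\eta).
\]

\subsection{Sampling from a tilt}
A \emph{call} to the sampler specifies a bounded weight $w\ge0$ and returns one design. Its target is $q_w(\mathrm dx)\propto w(x)\,p_0(\mathrm dx)$. This covers Gibbs targets $w=e^{\beta\widehat a}$, and also threshold targets, which vanish outside a set. The sampler has \emph{overlap} $\kappa\in(0,1]$ if the law $\nu$ of each draw, given the past, satisfies
\begin{equation}\label{eq:overlap}
\TV(\nu,q_w)\le1-\kappa .
\end{equation}
An exact sampler has $\kappa=1$. By the Bretagnolle--Huber inequality, a KL certificate of any finite size $k$ gives $\kappa=e^{-k}/2$.

\subsection{Two exponents}
The \emph{mass exponent} $\alpha\in(0,\infty]$ quantifies reverse doubling:
\begin{equation}\label{eq:alpha}
M(\eta)\le L(\eta/\eps)^\alpha M(\eps)\qquad\text{for all }0<\eps\le\eta .
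\end{equation}
It holds when $M(\eta)\asymp\eta^\alpha$, as in the local model of~\cite{source}. For noisy EI, score gaps and objective gaps are comparable~\cite[Appendix~D.2]{source}, so either may be used in \eqref{eq:alpha}. The value $\alpha=\infty$ means that no condition is imposed.

The \emph{near-optimality dimension} $z\in(0,d/s]$ refers to the feature map $\Psi:\X\to[0,1]^d$. For every integer $j\ge0$ we require that
\begin{equation}\label{eq:z}
\Psi(\U_{2^{-js}})\text{ meets at most }L\,2^{jsz}\text{ dyadic cubes of side }2^{-j}.
\end{equation}
This always holds with $z=d/s$.

\section{A minimax rate based on smoothness, mass and overlap}

\subsection{Standing assumptions}
We use four conditions, which Appendix~\ref{app:assumptions} makes precise.
\begin{itemize}
\item[(A1)] Each $\U_\eta$ with $\eta>0$ has positive prior mass, and score gaps control objective gaps.
\item[(A2)] The score is a known Lipschitz function of a $B^{s_a}_{p,q}$ function of the features.
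\item[(A3)] From $n$ evaluations of one design, its score can be estimated to accuracy $\sigma/\sqrt n$.
\item[(A4)] The sampler has overlap $\kappa$.
\end{itemize}
The first two follow from the assumptions of~\cite{source} once an acquisition index is fixed. The third holds when their conditions on the training loss are imposed at each design (Lemma~\ref{lem:erm}). The fourth asks for far less accuracy than their sampler certificate, but asks for it over more weights and sets.

\subsection{Matching upper and lower bounds}
For $t\ge1$, $\sigma\in[0,1]$ and $\kappa\in(0,1]$, define
\begin{equation}\label{eq:rate}
\gamma_t:=\max\Bigl\{t^{-1/z},\Bigl(\frac{\sigma^2}{t}\Bigr)^{1/(2+z)}\Bigr\},
\qquad
\eps_t:=\min\Bigl\{\underbrace{\gamma_t}_{\text{score learning}},\
\max\Bigl\{\underbrace{\frac{\gamma_t^{1+z/\alpha}}{\kappa^{2/\alpha}}}_{\text{mass lift}},\
\underbrace{\frac{\sigma}{\kappa\sqrt t}}_{\text{noise}}\Bigr\}\Bigr\}.
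\end{equation}

\begin{theorem}[Upper bound, informal]\label{thm:upper}
For $\alpha\ne2$, there is an algorithm that uses at most $T$ evaluations and $C\kappa^{-1}T\log^2T$ sampler calls and satisfies $r_T\le C\eps_T$. The constant does not depend on $T$, $\sigma$, $\kappa$, $\X$ or $p_0$. For $\alpha=2$, the same regret is attained with $CT\log^5T$ evaluations. See Theorem~\ref{thm:upper_formal}.
\end{theorem}

\begin{theorem}[Lower bound, informal]\label{thm:lower}
For all $T,\sigma,\kappa$, every algorithm with $T$ evaluations has $r_T\ge c\,\eps_T$ on some finite instance, however many sampler calls it makes. For $\kappa=1$ this holds even if $p_0$ is known. See Theorem~\ref{thm:lower_formal}.
\end{theorem}

\textbf{Interpretation.}
The budget suffices to learn the score to accuracy $\gamma_T$, and also to examine $\gamma_T^{-z}$ candidates at that accuracy. When $M(\eta)\asymp\eta^\alpha$, the best of $n$ draws from $p_0(\cdot\mid\U_{\gamma_T})$ has gap of order $\gamma_Tn^{-1/\alpha}$. The mass-lift term is this quantity at $n=\kappa^2\gamma_T^{-z}$. Likewise, the noise term is the accuracy of $\kappa^2T$ evaluations. Sampler error therefore acts as a discount by $\kappa^2$ and creates no additive floor. Once $\kappa\le\gamma_T^{z/2}$, prior mass no longer helps and the regret is of order $\gamma_T$.

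\begin{table}[h]
\centering
\caption{Exponents $e$ in regret bounds $T^{-e}$, ignoring logarithms in earlier work.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Guarantee & $\sigma=1$ & $\sigma=0$\\
\midrule
Eq.~\eqref{eq:old}, with the factor $p_{\min}^{-1/2}$ & $\bar s/(2\bar s+d)$ & $\bar s/(2\bar s+d)$\\
Smoothness alone~\cite{zooming,xarmed,sequool} & $1/(2+z)$ & $1/z$\\
Prior mass alone~\cite{siri,han} & $1/\max\{\alpha,2\}$ & $1/\alpha$\\
Theorems~\ref{thm:upper} and~\ref{thm:lower}, any fixed $\kappa>0$ &
$\min\bigl\{\frac12,\frac{\alpha+z}{\alpha(2+z)}\bigr\}$ & $\frac1z+\frac1\alpha$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} compares the exponents. For a noisy Lipschitz score with $d=z=10$ and $\alpha=5$, the optimal exponent is $1/4$. Eq.~\eqref{eq:old} gives at most $1/12$, and prior mass alone gives $1/5$. On a fixed finite domain with optimizer set $\X^\star$, condition \eqref{eq:alpha} holds for every $\alpha>0$ with $L=1/p_0(\X^\star)$. So if the constant may depend on the prior, as it does in \eqref{eq:old}, we obtain $O(T^{-1/2})$.

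\subsection{What guidance adds}

\begin{proposition}[Unguided labels and draws, informal]\label{prop:guidance}
Let $\alpha<\infty$ and $\kappa=1$.
\begin{itemize}
\item[(a)] If $\sigma=1$ and only labels of i.i.d.\ draws from $p_0$ are used, the worst-case regret is at least $cT^{-1/(2+\alpha)}$.
\item[(b)] Without a guided sampler, order $\eps_T^{-\alpha}$ unlabeled draws from $p_0$ are necessary and sufficient for the regret of Theorem~\ref{thm:upper}.
\end{itemize}
See Proposition~\ref{prop:guidance_formal}.
\end{proposition}

Part~(a) with $\alpha>d/\bar s$ shows that a prior-dependent constant in \eqref{eq:old} is unavoidable under prior-refresh training. Part~(b) gives an implementation that needs no sampler certificate. It also measures what guidance saves. When $\eps_T$ equals the mass-lift term, unguided sampling needs $\gamma_T^{-z-\alpha}$ draws, whereas our guided algorithm makes $O(\gamma_T^{-z}\log^2T)$ calls.

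\section{How the Sampler Enters the Bound}

A sampler with constant error can suppress any set of small target mass. Even an ideal Gibbs target at temperature $\gamma_T$ may give $\U_{\eps_T}$ only polynomially small mass. Drawing a larger pool from one target therefore cannot prove Theorem~\ref{thm:upper}. We vary the target instead.

\subsection{Heavy-cell certificates}
Partition the feature space into fine cells, and suppose that one cell has target mass at least $h$. Retain each cell independently with probability $\kappa h/2$. When our cell is retained, it carries on average a fraction at least $1-\kappa/2$ of the remaining mass. The sampler must then return it with probability at least $\kappa/2$. Repetition produces a list of $8/(\kappa^2h)$ cells that contains every heavy cell with high probability. This is the origin of the factor $\kappa^2$.

\subsection{Protected thinning}
The near-optimal mass may be spread over many light cells. We therefore protect the listed cells and toss a coin for each of the others, which either deletes the cell or doubles its weight. The expected weight of every set is preserved. The variance stays small because only light cells are put at risk. After logarithmically many rounds, few enough cells survive to be evaluated directly. We then halve the temperature and repeat, as shown in Algorithm~\ref{alg:search}.

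\begin{algorithm}[h]
\caption{$\Search(t)$, with $\gamma=\gamma_t$ and $\eps=\eps_t$. Appendices~\ref{app:learning} and~\ref{app:thinning} specify each step.}
\label{alg:search}
\begin{algorithmic}[1]
\State Fit the score to accuracy $\gamma$ on a beam of $O(\gamma^{-z})$ dyadic cubes.
\If{$\eps=\gamma$} list one design of high fitted score from each cube.
\Else
\State Set $v=1$ on the beam and $v=0$ elsewhere.
\For{$\eta_i=\gamma,\gamma/2,\gamma/4,\dots$ while $\eta_i\ge\eps$}
\State Obtain a score $\widehat a_i$ of accuracy $\eta_i$ on the cells with $v>0$.
\For{$O(\log t)$ rounds}
\State List the heavy cells of the tilt $v\,e^{\widehat a_i/\eta_i}$.
\State On each unlisted cell, multiply $v$ by $0$ or $2$ with equal probability.
\EndFor
\EndFor
\State List one design from each cell with $v>0$.
\EndIf
\State \Return the winner of median elimination among the listed designs.
\end{algorithmic}
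\end{algorithm}

\subsection{Related work}
\textbf{Guided generation.}
The setting, the Besov score model and the use of reverse doubling come from Adachi et al.~\cite{source}. Hu et al.~\cite{bread} bound the total-variation error of a diffusion sampler guided by a Gaussian process. Pedramfar and Ravanbakhsh~\cite{tilted} study cumulative KL divergence to a Gibbs target when tilts are sampled exactly. Zhong et al.~\cite{zhong} obtain pointwise coverage of a data distribution by combining imperfect generators trained on reweighted data.

\textbf{Smoothness.}
Rates in terms of $z$ are classical~\cite{zooming,xarmed,sequool}. Singh~\cite{singh} found the minimax exponents over Besov balls on a known domain, and we claim no novelty for $\vartheta$ itself. Wang et al.~\cite{wang} give local minimax rates in terms of level-set volumes. The lower bounds in this literature do not impose \eqref{eq:alpha} on their alternatives, so they do not conflict with our faster rates.

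\textbf{Prior mass.}
Rates in terms of $\alpha$ are known for infinitely many-armed bandits~\cite{siri,pilliat} and for random search~\cite{han}. The closest earlier rate that we know is due to Malherbe and Vayatis~\cite{lipo}. They consider noiseless Lipschitz functions with $f^\star-f(x)\asymp\|x-x^\star\|^\chi$ and exact uniform sampling, and state an upper bound with exponent $\chi^2/(d(\chi-1))$. This equals $1/z+1/\alpha$ at $\alpha=d/\chi$ and $z=d-\alpha$. The additional content here is noise, arbitrary priors and smoothness, inexact sampling, and matching lower bounds.

\textbf{Techniques.}
Isolation by random subsampling goes back to Valiant and Vazirani~\cite{vv}. Deleting or doubling a weight is the Russian roulette of Monte Carlo methods. Exempting heavy items from subsampling is used in particle filtering~\cite{fc} and in recursive sketching~\cite{bo}. In those settings the weights can be read or sketched, whereas we see them only through an unreliable sampler. We also use barycentric spanners~\cite{ak}, rank-based tree search~\cite{sequool}, median elimination~\cite{emm}, and a penalized comparison in the spirit of Lepski's method. Inequality~\eqref{eq:tv} is a special case of the sharp bound on total variation by Hilbert's projective metric~\cite{cf}.

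\section{Conclusion}
The minimax regret of GDBO is of order $\eps_T$. Smoothness sets the temperature at which a surrogate stops being useful, prior mass determines the gain below that temperature, and sampler error discounts the gain through $\kappa^2$.

Several limitations remain. At $\alpha=2$ with noise, our bounds differ by a polylogarithmic factor. The algorithm needs valid bounds on its parameters, although $\alpha=\infty$ and $z=d/s$ are always admissible. Its constants grow quickly with $d$, and it maintains polynomially many cells. Finally, \eqref{eq:overlap} is assumed for weights that include indicators and random masks. We do not prove that a particular diffusion fine-tuning objective meets this requirement. The implementation in Proposition~\ref{prop:guidance}(b) avoids it at the cost of more draws.

\appendix

\section{Formal Assumptions}\label{app:assumptions}

Fix $d\ge1$, $p,q\in(0,\infty]$, $s_a>d/p$ and $L\ge1$, and recall that $s=s_a-d/p$. Constants $C,c>0$ depend only on $(d,s_a,p,q,L,\alpha,z)$ and may change between occurrences. All sets and maps are measurable. The \emph{past} includes all earlier labels, draws and coin tosses. The $2^{dj}$ dyadic cubes of level $j$ partition $[0,1]^d$, and we identify each with its preimage under $\Psi$. The algorithm knows $\Psi$, the link $G$ below, and the numerical parameters.

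\begin{assumption}[Alignment and calibration]\label{ass:first}
We have $M(\eta)>0$ for every $\eta>0$, and $f^\star-f\le L\Delta$ on $\X$.
\end{assumption}

\begin{assumption}[Besov score]
We have $a=G\circ g\circ\Psi$, where $G:\R\to[0,1]$ is $L$-Lipschitz and $g$ is continuous with $\|g\|_{B^{s_a}_{p,q}([0,1]^d)}\le L$.
\end{assumption}

\begin{assumption}[Labels]\label{ass:labels}
There is $\sigma\in[0,1]$ such that $n$ fresh evaluations at any $x$ yield an estimate $\widehat g$ with
\[
\E\Bigl[\exp\Bigl(\frac{\sqrt n\,|\widehat g-g(\Psi(x))|}{L\sigma}\Bigr)\Bigm|\text{past}\Bigr]\le3 .
\]
For $\sigma=0$ this means that $\widehat g=g(\Psi(x))$.
\end{assumption}

\begin{assumption}[Overlap]
Every call returns a point of $\X$. If $\int w\dd p_0>0$, its law given the past and $w$ satisfies \eqref{eq:overlap}. Otherwise its law is arbitrary.
\end{assumption}

\begin{assumption}[Exponents]\label{ass:last}
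Conditions \eqref{eq:alpha} and \eqref{eq:z} hold with $\alpha\in(0,\infty]$ and $z\in(0,d/s]$.
\end{assumption}

We use three standard consequences of the embedding $B^{s_a}_{p,q}\subset B^s_{\infty,\infty}$~\cite[Sections~2.7.1 and~3.3.1]{triebel} and Whitney's theorem~\cite{dl}. First, $\|g\|_\infty\le C$. Second, $|g(u)-g(u')|\le C\|u-u'\|^{\min\{s,1/2\}}$. Third, on each cube of level $j$, some polynomial of total degree at most $\lfloor s\rfloor$ is uniformly within $C2^{-js}$ of $g$.

An \emph{$\eta$-measurement} at $x$ applies Assumption~\ref{ass:labels} with $n=\max\{1,\lceil(4L^2\sigma/\eta)^2\rceil\}$ and sets $\widehat a=G(\widehat g)$. It costs at most $C(1+\sigma^2/\eta^2)$ evaluations. Given the past,
\begin{equation}\label{eq:measure}
\E e^{4|\widehat a-a(x)|/\eta}\le\E e^{4L|\widehat g-g(\Psi(x))|/\eta}\le3 .
\end{equation}

The following lemma links Assumption~\ref{ass:labels} to the losses used in~\cite{source}. Here $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.

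\begin{lemma}[Risk minimization at one design]\label{lem:erm}
Let $Y_1,\dots,Y_n$ be i.i.d.\ labels at $x$, and let $u^\star=g(\Psi(x))$ lie in a compact interval. On that interval, suppose that the loss $\mathcal L(y,\cdot)$ is $H(y)$-Lipschitz with $\|H(Y_1)\|_{\psi_1}\le B$, and that $\E[\mathcal L(Y_1,u)-\mathcal L(Y_1,u^\star)]\ge c_0(u-u^\star)^2$. Then an empirical risk minimizer $\widehat u$ satisfies $\|\widehat u-u^\star\|_{\psi_1}\le CB/(c_0\sqrt n)$.
\end{lemma}

\begin{proof}
Let $\zeta(u)$ be the centered empirical mean of $\partial_u\mathcal L(Y_k,u)$, with the derivative set to zero where it does not exist. Bernstein's inequality gives $\|\zeta(u)\|_{\psi_1}\le CB/\sqrt n$. If $r<|\widehat u-u^\star|\le2r$, minimality implies $c_0r^2\le\int_{|u-u^\star|\le2r}|\zeta(u)|\dd u$. The integral has $\psi_1$-norm at most $CBr/\sqrt n$. So this event has probability at most $2\exp(-c_0r\sqrt n/(CB))$. Summing over $r,2r,4r,\dots$ gives the required exponential tail.
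\end{proof}

\section{Certificates from an Inexact Sampler}

Fix an integer $\ell\ge1$ and a finite partition of $\X$ into \emph{cells}. Neither of the following procedures uses evaluations.

$\Find(S)$ makes $\lceil\ell/\kappa\rceil$ calls with weight $\one_S$. It returns the first draw that lies in $S$, and fails if there is none. If $p_0(S)>0$, each draw lies in $S$ with conditional probability at least $\kappa$. The failure probability is then at most $e^{-\ell}$.

$\Heavy(w,h)$, for $h\in(0,1]$, performs $n=\lceil32\ell/(\kappa^2h)\rceil$ trials. Each trial retains every cell independently with probability $\kappa h/2$ and makes one call with weight $w\one_S$, where $S$ is the union of the retained cells. The output is the list of cells that receive at least $n\kappa^2h/8$ draws.

\begin{lemma}[Heavy cells]\label{lem:heavy}
The list has at most $8/(\kappa^2h)$ cells. If $\int w\dd p_0>0$, a cell $D$ with $q_w(D)\ge h$ is omitted with conditional probability at most $e^{-\ell}$.
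\end{lemma}

\begin{proof}
The size bound holds because there are $n$ draws. In a trial that retains $D$,
\[
q_{w\one_S}(D)=\frac{q_w(D)}{q_w(D)+q_w(S\setminus D)}\ge1-\frac{q_w(S\setminus D)}{h}.
\]
Averaged over the other cells, the right side is at least $1-\kappa/2$. By \eqref{eq:overlap}, the draw then lies in $D$ with probability at least $\kappa/2$. Each trial therefore hits $D$ with probability at least $\kappa^2h/4$, whatever happened in earlier trials. The number of hits dominates a binomial variable with mean $n\kappa^2h/4\ge8\ell$. By Chernoff's bound, it falls below half this mean with probability at most $e^{-\ell}$.
\end{proof}

A \emph{miss} occurs when $\Find$ fails on a set of positive mass, or when $\Heavy(w,h)$ omits a cell with $q_w(D)\ge h$.

\section{Score Learning from Guided Labels}\label{app:learning}

We now specify $\Search(t)$ for a real number $t\ge1$. Put $\gamma=\gamma_t$ and $\eps=\eps_t$. From \eqref{eq:rate},
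\begin{equation}\label{eq:basic}
\max\{t^{-1/z-1/\alpha},\sigma/\sqrt t\}\le\eps\le\gamma\le1,
\qquad
\gamma^{-z}(1+\sigma^2/\gamma^2)\le2t .
\end{equation}
Let $\rho_j=2^{-js}$, and let $J$ be the least $j\ge0$ with $\rho_j\le\gamma$. By the H\"older continuity of $g$, we can choose a level $J'$ with $J\le J'\le C\log(2t)$ such that $a$ varies by at most $\eps$ on each cube of that level. These cubes are the cells.

A cell $D$ is \emph{good} if $p_0(D)>0$ and $D\subseteq\U_{2\eps}$. Every cell that meets $\U_\eps$ lies in $\U_{2\eps}$. Hence the good cells have total prior mass
\[
\mu\ge M(\eps)>0 .
\]

The algorithm below invokes $\Find$ and $\Heavy$ at most $(2t)^C$ times, and there are at most $(2t)^C$ cells. We take $\ell=\lceil C\log(2t)\rceil$ with $C$ large enough that
\begin{equation}\label{eq:miss}
\Pbb(\text{some miss occurs})\le1/20 .
\end{equation}
The algorithm also has a parameter $A\ge1$, which will be a large constant. In bounds of the form $C/A$, the constant $C$ does not depend on $A$.

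\begin{lemma}[Local fit]\label{lem:fit}
Let $Q$ be a cube of level $j\le J$. With $C(1+j)$ uses of $\Find$ and $C(1+\sigma^2/\rho_j^2)$ evaluations, one can construct a set $S_Q\subseteq Q$, a function $\widehat a_Q:S_Q\to[0,1]$ and possibly a design $x_Q\in S_Q$ with the following properties.
\begin{itemize}
\item[(i)] There is a random $e_Q\ge0$ with $\E[e^{2e_Q}\mid\text{past}]\le C$ and $|\widehat a_Q-a|\le\rho_je_Q$ on $S_Q$.
\item[(ii)] If no miss occurs, then $p_0(Q\setminus S_Q)=0$. If also $p_0(Q)>0$, then $x_Q$ exists and $\widehat a_Q\le\widehat a_Q(x_Q)+\rho_j$ almost everywhere on $S_Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Rescale $Q$ to the unit cube. Let $\phi(x)\in[0,1]^m$ list the monomials of degree at most $\lfloor s\rfloor$ in the rescaled features of $x$. There is $\theta\in\R^m$ with $|g\circ\Psi-\theta^\top\phi|\le C\rho_j$ on $Q$. The approximating polynomial is bounded by $C$ on the whole unit cube, so $\|\theta\|_\infty\le C$.

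Start with the matrix $V=\rho_jI_m$ and call its columns \emph{virtual}. Put
\[
S_Q=\{x\in Q:\|V^{-1}\phi(x)\|_\infty\le2\}.
\]
As long as $\Find(Q\setminus S_Q)$ returns some $x$, choose $k$ with $|(V^{-1}\phi(x))_k|>2$, replace column $k$ by $\phi(x)$, and update $S_Q$. Each replacement more than doubles $|\det V|$, which starts at $\rho_j^m$ and never exceeds $m^{m/2}$. The loop therefore stops after at most $C(1+j)$ steps. Without a miss, it stops with $p_0(Q\setminus S_Q)=0$.

For each final column $V_k=\phi(x_k)$, let $y_k$ be the estimate $\widehat g$ from a $\rho_j$-measurement at $x_k$, and let $\xi_k$ be its error. For a virtual column set $y_k=\xi_k=0$. In both cases $|y_k-\theta^\top V_k|\le C\rho_j+|\xi_k|$. Define $\widehat a_Q=G(y^\top V^{-1}\phi)$. Since
\[
y^\top V^{-1}\phi-\theta^\top\phi=(y-V^\top\theta)^\top V^{-1}\phi,
\]
the error bound in (i) holds with $e_Q=C+2L\sum_k|\xi_k|/\rho_j$. Applying \eqref{eq:measure} to the measurements in turn gives $\E[e^{2e_Q}\mid\text{past}]\le e^{2C}3^m$.

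Finally, set $x_Q=\Find(S_Q)$, and stop if this fails. Otherwise bisect the interval $[0,1]$ until its length is at most $\rho_j$. At midpoint $u$, run $\Find(S_Q\cap\{\widehat a_Q\ge u\})$. On success, replace $x_Q$ by the result and keep the upper half. On failure, keep the lower half. The value $\widehat a_Q(x_Q)$ is always at least the left endpoint. Without a miss, $\widehat a_Q$ is almost everywhere at most the right endpoint. This proves (ii).
\end{proof}

\paragraph{The beam.}
Let $\B_0$ consist of the cube of level zero. For $j=0,\dots,J$, apply Lemma~\ref{lem:fit} to every $Q\in\B_j$. If $j<J$, rank the cubes for which $x_Q$ exists by $\widehat a_Q(x_Q)$. Keep the top $\lceil A(J-j)^2\rho_j^{-z}\rceil$, or all of them if there are fewer, and let $\B_{j+1}$ consist of their children. Since $z>0$ and $\rho_J\ge2^{-s}\gamma$,
\begin{equation}\label{eq:beamsize}
\sum_{j\le J}|\B_j|\le CA\gamma^{-z}.
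\end{equation}

\begin{lemma}[The beam retains good cells]\label{lem:beam}
For each good cell $D$, the probability that no miss occurs and $D$ lies in no cube of $\B_J$ is at most $C/A$.
\end{lemma}

\begin{proof}
Write $\Delta(Q)=\inf_Q\Delta$. Assign each nonempty cube of level $j$ the largest $k\le j$ for which it meets $\U_{\rho_k}$. Such a $k$ exists because $\U_1=\X$. By \eqref{eq:z}, at most $L\rho_k^{-z}2^{d(j-k)}$ cubes are assigned $k$. If $k<j$, they satisfy $\Delta(Q)\ge\rho_{k+1}$. Summing over nonempty cubes of level $j$ gives
\begin{equation}\label{eq:cubesum}
\sum_Qe^{-\Delta(Q)/\rho_j}\le L\rho_j^{-z}\Bigl(1+\sum_{i\ge1}2^{di}\exp(-2^{s(i-1)})\Bigr)\le C\rho_j^{-z}.
\end{equation}

Let $Q^\circ$ be the cube of level $j$ that contains $D$. Suppose that $Q^\circ\in\B_j$ and no miss occurs. Since $p_0(D)>0$, Lemma~\ref{lem:fit} gives
\begin{equation}\label{eq:champion}
\widehat a_{Q^\circ}(x_{Q^\circ})\ge a^\star-2\eps-\rho_j(1+e_{Q^\circ}).
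\end{equation}
Every ranked cube satisfies $\widehat a_Q(x_Q)\le a^\star-\Delta(Q)+\rho_je_Q$. As $\eps\le2^s\rho_j$, the number of cubes ranked above $Q^\circ$ is at most
\[
N_j:=C\,\one\{Q^\circ\in\B_j\}\sum_{Q\in\B_j}\exp\bigl(e_Q+e_{Q^\circ}-\Delta(Q)/\rho_j\bigr).
\]
The family $\B_j$ is fixed before the fits of level $j$. So Cauchy--Schwarz, Lemma~\ref{lem:fit}(i) and \eqref{eq:cubesum} yield $\E N_j\le C\rho_j^{-z}$. By Markov's inequality, the probability that no miss occurs and $Q^\circ$ is dropped at level $j<J$ is at most $C/(A(J-j)^2)$. Sum over $j$.
\end{proof}

\section{Protected Thinning and the End-to-End Bound}\label{app:thinning}

\subsection{Near-optimal mass survives thinning}
This stage runs only if $\eps<\gamma$. In that case $\alpha<\infty$, and \eqref{eq:rate} gives
\begin{equation}\label{eq:afford}
\kappa^{-2}(\gamma/\eps)^\alpha\le\gamma^{-z},\qquad \kappa^{-2}\sigma^2/\eps^2\le t .
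\end{equation}
Let $I$ be the largest integer with $2^{-I}\gamma\ge\eps$. For $0\le i\le I$ put
\[
\eta_i=2^{-i}\gamma,\qquad K_i=(\eta_i/\eps)^\alpha,\qquad
\lambda_i=1+\min\{i,I-i\},\qquad h_i=\frac1{A^2\lambda_i^4K_i}.
\]
Note that $\sum_i\lambda_i^{-2}\le4$. Reverse doubling enters only through the estimate
\begin{equation}\label{eq:Z}
Z_i:=\int e^{-\Delta/\eta_i}\dd p_0=\int_0^\infty e^{-u}M(u\eta_i)\dd u
\le LK_iM(\eps)\int_0^\infty e^{-u}(1+u)^\alpha\dd u\le CK_iM(\eps).
\end{equation}

Each cell $D$ carries a multiplier $v_D$, and $v$ denotes the resulting function on $\X$. A cell is \emph{live} if $v_D>0$. Initially $v_D=1$ if $D$ lies in a cube of $\B_J$, and $v_D=0$ otherwise. Step $i=0,\dots,I$ has two parts.
\begin{itemize}
\item[(a)] If $i=0$, set $\widehat a_0=\widehat a_Q$ on $S_Q$ for each $Q\in\B_J$. If $i\ge1$, run $\Find(D)$ for each live cell, take an $\eta_i$-measurement at the result, and let $\widehat a_i$ equal the measured score on $D$. Set $\widehat a_i=-\infty$ wherever it is still undefined.
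\item[(b)] Perform $dJ'$ rounds. In each, compute $\Heavy(v\,e^{\widehat a_i/\eta_i},h_i)$. For every live cell outside this list, draw an independent uniform sign $\xi$ and replace $v_D$ by $(1+\xi)v_D$.
\end{itemize}

\begin{lemma}[Thinning]\label{lem:thin}
The expected number of live cells after step $i$ is at most $9/(\kappa^2h_i)$. The probability that no miss occurs and no good cell is live after step $I$ is at most $C/A$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:heavy}, a round that starts with $n$ live cells ends with at most $n/2+4/(\kappa^2h_i)$ in conditional expectation. There are $2^{dJ'}$ cells. After $dJ'$ rounds the expected number is thus at most $1+8/(\kappa^2h_i)$, which proves the first claim. We prove the second in four steps.

\emph{1. Score errors.}
Let $v_D^{(i)}$ be the multiplier at the start of step $i$. The updates preserve conditional means, so $\E v_D^{(i)}\le1$. For a cell that is live at that time, we define $e_{i,D}\ge0$ so that $|\widehat a_i-a|\le\eta_ie_{i,D}$ at all points of $D$ where $\widehat a_i$ is finite. For $i=0$, take $e_{0,D}=e_Q$ with $D\subseteq Q\in\B_J$. For $i\ge1$, take $e_{i,D}=1+|\text{measurement error}|/\eta_i$, which is valid because $a$ varies by at most $\eps\le\eta_i$ on $D$. In all remaining cases put $e_{i,D}=0$. The multiplier $v_D^{(i)}$ is determined before the relevant labels are taken. Lemma~\ref{lem:fit}(i) and \eqref{eq:measure} therefore give
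\begin{equation}\label{eq:ve}
\E\bigl[v_D^{(i)}\exp(e_{i,D})\bigr]\le C .
\end{equation}

\emph{2. The total weight stays small.}
During part (b) of step $i$, the quantity
\[
W=\int v\,e^{(\widehat a_i-a^\star)/\eta_i}\dd p_0
\]
is a nonnegative martingale. By \eqref{eq:ve} and \eqref{eq:Z}, its initial mean is at most $CZ_i\le CK_i\mu$. Say that an \emph{overflow} occurs if $W>A\lambda_i^2K_i\mu$ at some time in some step $i$. The maximal inequality bounds the probability of an overflow by $\sum_iC/(A\lambda_i^2)\le C/A$.

\emph{3. Only small masses are put at risk.}
Write $X_D=p_0(D)v_D$. Suppose that there is no miss and no overflow, and let $D$ be a live good cell in step $i$. Then $\widehat a_i$ is finite almost everywhere on $D$, and $\Delta\le2\eps\le2\eta_i$ there. So $D$ contributes at least $X_D\exp(-2-e_{i,D})$ to $W$. If $D$ is not listed, this contribution is less than $h_iW\le\mu/(A\lambda_i^2)$. A sign is therefore drawn for $D$ only when
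\begin{equation}\label{eq:stake}
X_D\le\tau_{i,D}:=\frac{\mu\exp(2+e_{i,D})}{A\lambda_i^2}.
\end{equation}

\emph{4. The variance.}
Let $\Xi$ be the sum of the terms $\xi X_D\one\{X_D\le\tau_{i,D}\}$ over all signs drawn for good cells, with $X_D$ taken just before the update. These terms are martingale differences, whether or not a miss or an overflow occurs.

Fix $i$ and $D$, and condition on the start of part (b), when $X_D=x$. A $(k+1)$-th sign is drawn for $D$ in this step only if the first $k$ were positive. This has probability at most $2^{-k}$, and in that case $X_D=2^kx$. The expected sum of the squared terms for $(i,D)$ is thus at most
\[
\sum_{k\ge0:\ 2^kx\le\tau_{i,D}}2^{-k}(2^kx)^2\le2x\,\tau_{i,D}.
\]
Substituting $x=p_0(D)v_D^{(i)}$ and using \eqref{eq:ve}, we get
\[
\E\,\Xi^2\le\sum_i\sum_{D\text{ good}}\frac{C\mu\,p_0(D)}{A\lambda_i^2}\le\frac{C\mu^2}{A}.
\]
Hence $\Pbb(|\Xi|\ge\mu/2)\le C/A$.

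Now let $X=\sum_{D\text{ good}}X_D$. By Lemma~\ref{lem:beam} and Markov's inequality, the probability that no miss occurs and $X<\mu/2$ initially is at most $C/A$. Without a miss or an overflow, \eqref{eq:stake} shows that the total change in $X$ equals $\Xi$. So if no miss occurs, the final value of $X$ is positive outside events of total probability at most $C/A$.
\end{proof}

\subsection{Selecting a design}
The procedure $\Select$ is median elimination~\cite{emm}. In round $k=1,2,\dots$ it takes an $\eps/(2k^3)$-measurement of each remaining design and keeps the better half, rounded up. It stops when one design is left.

\begin{lemma}[Selection]\label{lem:select}
On $n\ge1$ designs, $\Select$ uses at most $Cn(1+\sigma^2/\eps^2)$ evaluations. With probability at least $19/20$, its output has score within $2\eps$ of the best of them.
\end{lemma}

\begin{proof}
If round $k$ takes place, it has $n_k\le2^{2-k}n$ designs. This gives the cost. Let $x^\circ$ be the best design in round $k$. By \eqref{eq:measure}, a design whose score is below $a(x^\circ)-\eps/k^2$ is measured at least as high as $x^\circ$ with probability at most $9e^{-8k}$. The best remaining score drops by more than $\eps/k^2$ only if this happens for at least $n_k/2$ designs. By Markov's inequality, that has probability at most $18e^{-8k}$. Finally, $\sum_k18e^{-8k}<1/20$ and $\sum_kk^{-2}<2$.
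\end{proof}

To finish $\Search(t)$, we apply $\Select$ to a list of designs. If $\eps=\gamma$, the list consists of the designs $x_Q$ with $Q\in\B_J$. If $\eps<\gamma$, it consists of the results of $\Find(D)$ over the cells that are live after step $I$. If the list is empty, we return an arbitrary draw.

\begin{proposition}[Constant success probability]\label{prop:search}
Let $\alpha\ne2$. Then $\Search(t)$ can be run with at most $Ct$ evaluations and $C\kappa^{-1}\gamma_t^{-z}\log^2(2t)$ calls so that, given any past, its output has $\Delta\le C\eps_t$ with probability at least $7/10$. For $\alpha=2$ the same holds with $Ct\log^5(2t)$ evaluations.
\end{proposition}

\begin{proof}
Fix $A$ so that the bounds $C/A$ in Lemmas~\ref{lem:beam} and~\ref{lem:thin} are at most $1/20$.

\emph{Accuracy.}
If $\eps<\gamma$, Lemma~\ref{lem:thin} and \eqref{eq:miss} show that the list meets $\U_{2\eps}$ with probability at least $9/10$. If $\eps=\gamma$, fix a good cell and let $Q^\circ$ be the cube of level $J$ that contains it. With probability at least $9/10$, no miss occurs and $Q^\circ\in\B_J$. Then \eqref{eq:champion} and Lemma~\ref{lem:fit}(i) give $\Delta(x_{Q^\circ})\le(3+2e_{Q^\circ})\eps$. By Markov's inequality, this exceeds $C\eps$ with probability at most $1/20$. In both cases, Lemma~\ref{lem:select} shows that the output has $\Delta\le C\eps$ with probability at least $4/5$.

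\emph{Evaluations.}
By \eqref{eq:basic} and \eqref{eq:beamsize}, the beam uses at most $C\gamma^{-z}(1+\sigma^2/\gamma^2)\le Ct$ evaluations. So does $\Select$ when $\eps=\gamma$. When $\eps<\gamma$, Lemmas~\ref{lem:thin} and~\ref{lem:select} bound the expected number of further evaluations by
\[
C\kappa^{-2}\sum_{i=0}^I\lambda_i^4K_i\bigl(1+\sigma^2/\eta_i^2\bigr).
\]
Since $K_i=2^{-\alpha i}K_0$ and $\lambda_i\le1+i$, Eq.~\eqref{eq:afford} gives
\begin{equation}\label{eq:livesum}
\kappa^{-2}\sum_i\lambda_i^4K_i\le C\kappa^{-2}K_0\le C\gamma^{-z}\le Ct .
\end{equation}
It remains to bound the part that contains $\sigma^2$.
\begin{itemize}
\item If $\alpha>2$, then $K_i/\eta_i^2=2^{-(\alpha-2)i}K_0/\gamma^2$, so this part is at most $C\sigma^2\gamma^{-2-z}\le Ct$.
\item If $\alpha<2$, then $K_i/\eta_i^2\le2^{-(2-\alpha)(I-i)}\eps^{-2}$ and $\lambda_i\le1+I-i$, so it is at most $C\kappa^{-2}\sigma^2/\eps^2\le Ct$.
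\item If $\alpha=2$, then $K_i/\eta_i^2=\eps^{-2}$, so it is at most $Ct(1+I)^5\le Ct\log^5(2t)$.
\end{itemize}

\emph{Calls.}
The beam uses $\Find$ at most $C\gamma^{-z}\log(2t)$ times. By \eqref{eq:livesum}, the rest of the algorithm uses it at most $C\gamma^{-z}$ times in expectation. Each use costs at most $C\kappa^{-1}\log(2t)$ calls. The uses of $\Heavy$ cost at most $CJ'\ell\sum_i1/(\kappa^2h_i)\le C\gamma^{-z}\log^2(2t)$ calls in total.

Finally, stop and return an arbitrary draw if either resource would exceed twenty times the bound on its expectation. This lowers the success probability by at most $1/10$.
\end{proof}

\subsection{Expected regret}

\begin{theorem}[Formal upper bound]\label{thm:upper_formal}
Let Assumptions~\ref{ass:first}--\ref{ass:last} hold with $\alpha\ne2$. For every $T\ge2$ there is an algorithm that makes at most $T$ evaluations and $C\kappa^{-1}\gamma_T^{-z}\log^2T\le C\kappa^{-1}T\log^2T$ calls, and satisfies $r_T\le C\eps_T$. For $\alpha=2$ the same holds with $CT\log^5T$ evaluations.
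\end{theorem}

\begin{proof}
Put $b=\lceil1+1/z+1/\alpha\rceil$. Inspecting each term of \eqref{eq:rate} shows that for $1\le t\le t'$,
\begin{equation}\label{eq:scaling}
(t'/t)^{1/(2+z)}\le\eps_t/\eps_{t'}\le(t'/t)^b,
\end{equation}
and the same holds for $\gamma_t/\gamma_{t'}$. Let $t_0=cT$ for a small constant $c\le1$. If $t_0<1$, then $\eps_T$ is bounded below by a constant and any design will do.

Otherwise, for $0\le k\le k_1:=\lfloor\log_2t_0\rfloor$, set
\[
t_k=2^{-k}t_0,\qquad \delta_k=2^{bk}\eps_{t_0}\ge\eps_{t_k}.
\]
Run $\Search(t_k)$ a total of $(b+1)(k+1)$ times. At each output $x$, take a $\delta_k/(b(k+1))$-measurement $\widehat a(x)$ and set $\delta(x)=\delta_k$. Recommend the output that maximizes $\widehat a(x)-\delta(x)$.

For $\alpha\ne2$, the runs use at most $C\sum_k(k+1)t_k\le Ct_0$ evaluations. By \eqref{eq:basic}, the final measurements use at most $C\log^2(2t_0)+C\sigma^2/\eps_{t_0}^2\le Ct_0$. The total is at most $T$ if $c$ is small. For $\alpha=2$ it is at most $CT\log^5T$. The bound on calls follows from \eqref{eq:scaling}, which gives $\sum_k(k+1)\gamma_{t_k}^{-z}\le C\gamma_T^{-z}$.

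Let $\Gamma$ be the maximum over the outputs of $(|\widehat a(x)-a(x)|-\delta(x))_+$. The inequality $u_+\le\eta e^{4u/\eta}$ and \eqref{eq:measure} give
\[
\E\Gamma\le\sum_k3(b+1)(k+1)\,\delta_k\,e^{-4b(k+1)}\le C\eps_{t_0}.
\]
For every output $x$, the selection rule implies
\[
a(\widehat x_T)\ge\widehat a(\widehat x_T)-\delta(\widehat x_T)-\Gamma
\ge\widehat a(x)-\delta(x)-\Gamma\ge a(x)-2\delta(x)-2\Gamma .
\]
Let $k^\star$ be the least $k$ at which some run succeeds in the sense of Proposition~\ref{prop:search}. Put $k^\star=k_1+1$ if no run does. Then $\Delta(\widehat x_T)\le C\delta_{k^\star}+2\Gamma$. When $k^\star=k_1+1$, this holds because $\delta_{k_1+1}\ge t_0^b\eps_{t_0}\ge1$.

Each run succeeds with conditional probability at least $1/2$, so $\Pbb(k^\star\ge k)\le2^{-(b+1)k}$. Hence $\E\delta_{k^\star}\le2\eps_{t_0}$. We conclude that $r_T\le L\,\E\Delta(\widehat x_T)\le C\eps_{t_0}\le C\eps_T$.
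\end{proof}

\section{Lower Bounds and Unguided Sampling}

\subsection{The hard instances}
Take $\gamma\in(0,1/8]$ and an integer $K$ with $4\le K\le8\gamma^{-z}$. For this construction put
\[
\eps=\gamma\min\{1,(\kappa^2K)^{-1/\alpha}\},\qquad r=\gamma^{1/s}/64 .
\]
The domain $\X\subset[0,1]^d$ has two kinds of points. The \emph{spine} consists of the points $(2^k\eps,0,\dots,0)$ with $k\ge0$ and $2^k\eps\le1/4$. The \emph{decoys} $y_1,\dots,y_K$ lie on a grid of spacing $r$ in a cube of side $\lceil K^{1/d}\rceil r$ inside $[3/4,1]^d$. This side is at most $1/4$ because $z\le d/s$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Fix a smooth $\varphi$ supported in $(-1,1)^d$ with $\varphi(0)=1$. Define
\[
g_0(u)=1-\chi(u_1)u_1-(1-\chi(u_1))\gamma,\qquad
g_i(u)=g_0(u)+\gamma\,\varphi\bigl((u-y_i)/r\bigr).
\]
In instance $i\in\{1,\dots,K\}$, we take $f=a=g_i$ on $\X$. The map $\Psi$ is the identity, $G$ is clipping to $[0,1]$, and the noise is $\mathcal N(0,\sigma^2)$. The point $y_i$ is optimal, the other decoys have gap $\gamma$, and spine point $k$ has gap $2^k\eps$. So every design other than $y_i$ has gap at least $\eps$.

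For $\alpha<\infty$, let $\bar p$ be proportional to $(2^k\eps)^\alpha$ at spine point $k$ and to $\kappa^2\eps^\alpha$ at each decoy. The prior $p^{(i)}$ of instance $i$ is obtained by raising the unnormalized weight of $y_i$ to $\eps^\alpha$. For $\alpha=\infty$, take $\bar p=p^{(i)}$ uniform. In every instance, \emph{the sampler draws exactly from the requested tilt of $\bar p$}. It therefore carries no information about $i$.

\begin{lemma}[Admissibility]\label{lem:admissible}
There is $L_0=L_0(d,s_a,p,q,\alpha,z)$ such that every instance above satisfies Assumptions~\ref{ass:first}--\ref{ass:last} whenever $L\ge L_0$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $L$. Assumption~\ref{ass:first} is immediate. Sample means satisfy Assumption~\ref{ass:labels}, since $\E e^{|\xi|}<3$ for a standard normal $\xi$. The function $g_0$ has uniformly bounded derivatives of each order. The dilation estimate $\|\varphi(\cdot/r)\|_{B^{s_a}_{p,q}}\le Cr^{d/p-s_a}$ for $r\le1$~\cite[Section~3.4.1]{triebel} then gives $\|g_i\|_{B^{s_a}_{p,q}}\le C+C\gamma r^{-s}\le C$.

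\emph{Mass exponent.}
Let $\alpha<\infty$. The decoys other than $y_i$ have total weight at most $K\kappa^2\eps^\alpha\le\gamma^\alpha$, and they belong to $\U_\eta$ only when $\eta\ge\gamma$. Summing the geometric weights on the spine shows that the normalizing constant is of order one, and that $M(\eta)\asymp\max\{\eta,\eps\}^\alpha$ for $\eta\le1$. This implies \eqref{eq:alpha}.

\emph{Near-optimality dimension.}
The spine and $y_i$ meet at most $j+2\le C2^{jsz}$ cubes of level $j$. The other decoys matter only if $\rho:=2^{-js}\ge\gamma$. Since $z\le d/s$, the number of cubes that they then meet is at most
\[
C\bigl(1+K(2^jr)^d\bigr)\le C\bigl(1+\gamma^{-z}(\gamma/\rho)^{d/s}\bigr)\le C\rho^{-z}.
\]

\emph{Overlap.}
For $\alpha=\infty$ the sampler is exact. Otherwise fix $w$, and let $u$ be the probability of $y_i$ under the tilt of $\bar p$. Under the tilt of $p^{(i)}$ this probability is $u/(u+\kappa^2(1-u))$. The two laws agree conditionally on avoiding $y_i$. They coincide if $u\in\{0,1\}$. For other $u$, their total-variation distance is
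\begin{equation}\label{eq:tv}
\frac{u}{u+\kappa^2(1-u)}-u=\frac{1-\kappa^2}{\frac1{1-u}+\frac{\kappa^2}{u}}\le\frac{1-\kappa^2}{(1+\kappa)^2}\le1-\kappa,
\end{equation}
where the first inequality is Cauchy--Schwarz.
\end{proof}

\subsection{The minimax lower bound}

\begin{theorem}[Formal lower bound]\label{thm:lower_formal}
Let $L\ge L_0$, $\sigma\in[0,1]$ and $\kappa\in(0,1]$, and let $T\ge1$ be an integer. Every algorithm with at most $T$ evaluations and any number of calls has $r_T\ge c\,\eps_T$ on some finite instance satisfying Assumptions~\ref{ass:first}--\ref{ass:last}. This remains true if the algorithm knows $\X$ and, for $\alpha<\infty$, also receives up to $c\,\eps_T^{-\alpha}$ exact draws from $p_0$. If $\kappa=1$ or $\alpha=\infty$, it remains true when $p_0$ is known.
\end{theorem}

\begin{proof}
Call a pair $(\gamma,K)$ \emph{hard} if $K\ge4T$ or $T\gamma^2\le\sigma^2K/256$. We first show that a hard pair forces regret at least $\eps/4$.

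Suppose for now that any exact draws come from $\bar p$. For $0\le i\le K$, let $\Pbb_i$ be the law of the interaction when the objective is $g_i$. For $i\ge1$, let $n_i$ count the evaluations at $y_i$. On $\X$, the functions $g_i$ and $g_0$ differ only at $y_i$. Coupling the two interactions until $y_i$ is first evaluated gives $\TV(\Pbb_0,\Pbb_i)\le\E_0n_i$. For $\sigma>0$, the chain rule for KL divergence and Pinsker's inequality also give
\begin{equation}\label{eq:pinsker}
\TV(\Pbb_0,\Pbb_i)\le\sqrt{\gamma^2\,\E_0n_i/(4\sigma^2)} .
\end{equation}
Since $\sum_in_i\le T$, a hard pair satisfies
\[
\frac1K\sum_{i=1}^K\Pbb_i(\widehat x_T=y_i)\le\frac1K+\min\Bigl\{\frac TK,\sqrt{\frac{T\gamma^2}{4\sigma^2K}}\Bigr\}\le\frac12 .
\]
If $\kappa=1$ or $\alpha=\infty$, then $p^{(i)}=\bar p$, and revealing the prior changes nothing. Otherwise $\TV(p^{(i)},\bar p)\le C\eps^\alpha$. Replacing up to $c\,\eps^{-\alpha}$ draws from $\bar p$ by draws from $p^{(i)}$ then changes each probability by at most $1/4$. So some instance has $r_T\ge\eps/4$.

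It remains to find a hard pair with $\eps\asymp\eps_T$. By \eqref{eq:rate}, $\eps_T$ is the larger of
\[
\eps'=\min\{\gamma_T,\kappa^{-2/\alpha}\gamma_T^{1+z/\alpha}\}
\qquad\text{and}\qquad
\eps''=\min\{\gamma_T,\sigma/(\kappa\sqrt T)\}.
\]
Any pair with $\gamma\le\gamma_T/8$ and $K=4\lceil\gamma_T^{-z}\rceil$ is hard, because $\gamma_T^{-z}$ equals either $T$ or $T\gamma_T^2/\sigma^2$. Taking $\gamma=\gamma_T/8$ gives $\eps\asymp\eps'$.

If $\eps''>\eps'$, take $\gamma=\eps''/8$ and $K=4\lceil\min\{\kappa^{-2},\gamma_T^{-z}\}\rceil$ instead. If the minimum is $\gamma_T^{-z}$, the pair is hard by the previous paragraph. Otherwise $T\gamma^2\le\sigma^2/(64\kappa^2)\le\sigma^2K/256$, so it is again hard. Since $\kappa^2K\le8$, we have $\eps\asymp\gamma\asymp\eps''$. Both choices satisfy $4\le K\le8\gamma^{-z}$.
\end{proof}

\subsection{Unguided labels and draws}

\begin{proposition}[Formal statement]\label{prop:guidance_formal}
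Let $\alpha<\infty$ and $L\ge L_0$, and take $\kappa=1$ in \eqref{eq:rate}.
\begin{itemize}
\item[(a)] Let $\sigma=1$. An algorithm whose only labels are those of $T$ i.i.d.\ draws from $p_0$ has $r_T\ge cT^{-1/(2+\alpha)}$ on some admissible instance, even if $p_0$ is known.
\item[(b)] An algorithm that must recommend one of $N\ge1$ i.i.d.\ draws from $p_0$ has regret at least $cN^{-1/\alpha}$ on some admissible instance. Conversely, the regret and evaluation bounds of Theorem~\ref{thm:upper_formal} hold with $C\eps_T^{-\alpha}$ such draws and no guided sampler.
\end{itemize}
\end{proposition}

\begin{proof}
For the two lower bounds, use the instances above with $\kappa=1$ and $K=4$. Then $\eps\asymp\gamma$ and $p_0(y_i)\le C\gamma^\alpha$. In (a), we have $\E_0n_i\le CT\gamma^\alpha$. For $\gamma=cT^{-1/(2+\alpha)}$, the right side of \eqref{eq:pinsker} is at most $1/4$. The average success probability is then at most $1/2$. In (b), take $\gamma=cN^{-1/\alpha}$. Then $y_i$ is among the draws with probability at most $1/2$.

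For the converse, precede each run of $\Search(t)$ by $n=\lceil C_1\eps_t^{-\alpha}\rceil$ fresh draws from $p_0$. Run it with their empirical distribution as the prior. Every tilt of this distribution can be sampled exactly. The proof of Proposition~\ref{prop:search} uses only two properties of the prior: $M(\eps_t)>0$, and the bounds $Z_i\le CK_iM(\eps_t)$ from \eqref{eq:Z}. We check both for the empirical quantities $\widehat M$ and $\widehat Z_i$.

Write $M=M(\eps_t)$. Condition \eqref{eq:alpha} with $\eta=1$ gives $nM\ge C_1/L$. The integrands take values in $[0,1]$, so their variances are at most their means. By Chebyshev's inequality,
\[
\Pbb(\widehat M<M/2)\le\frac4{nM},\qquad
\Pbb(\widehat Z_i>Z_i+K_iM)\le\frac{Z_i}{nK_i^2M^2}\le\frac{C}{nMK_i}.
\]
Since $\sum_i1/K_i\le C$, these probabilities sum to at most $1/10$ when $C_1$ is large. Outside these events, both properties hold with a larger constant. After enlarging $A$ accordingly, each run succeeds with probability at least $\frac9{10}\cdot\frac7{10}>\frac12$. This is all that the proof of Theorem~\ref{thm:upper_formal} requires. By \eqref{eq:scaling}, the total number of draws is at most $C\sum_k(k+1)\eps_{t_k}^{-\alpha}\le C\eps_T^{-\alpha}$.
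\end{proof}

\end{document}
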